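# Mismatched but Exact: Bayes Optimal Denoising using Consensus Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzzard, Chan, Sreehari and Bouman observed that several denoisers, each trained at the wrong noise level, can be fused by Consensus Equilibrium (CE) into a denoiser almost as good as one trained at the right level. We determine when this fusion loses nothing, taking the denoisers to be the posterior means of an arbitrary prior on $\mathbb R^n$.

For every prior, exactness forces the weighted average of the training variances to equal the true variance. For a bounded prior, CE can be exact at a new noise level if and only if the prior lives on a sphere, and the balance between data and denoisers used in the original experiment is then the only one that works.

The main result is a complete classification for this balance, with no assumption on support, moments or smoothness. A finite bank of denoisers reproduces the Bayes denoiser at every level in its range if and only if the prior belongs to an explicit class of mixtures of Gaussians tangent to a common sphere. Two denoisers then suffice. We also give a dimension-free error bound for priors near a sphere, and show that without boundedness, exactness at finitely many levels does not imply exactness at all levels.

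## 1. Introduction

A learned denoiser is an approximation to a posterior mean. If an image with prior $p$ is observed in white Gaussian noise of variance $t$, the posterior and the Bayes denoiser are

$$
\pi_{t,y}(dz)\propto e^{-|z-y|^2/2t}\,p(dz),\qquad D_t(y)=\int z\,\pi_{t,y}(dz).
$$

Often $D_t$ is available only for a finite *bank* of levels $0<t_1<\dots<t_K$.

The paper that introduced CE [3] ends with such a case. Five networks and a data fidelity map are placed in equilibrium at a noise level for which none was trained. The result beats a weighted average of the five outputs in every trial. At two of the three levels tested, it is on average within 0.1 dB of a network trained at the correct level. This suggests the following.

**Question:** For which priors, and with which weights, is the consensus of mismatched Bayes denoisers *equal* to the matched Bayes denoiser?

Other ways to handle a mismatched level include combining outputs with optimized weights [4], rescaling a denoiser [11], and rescaling its regularizer [9]. The last is related to Gribonval's theorem [5] that $D_t$ is the proximal map of a possibly nonconvex function.

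The closest results are those of Liu [8], who asked whether one regularizer can serve at several levels. This is impossible at two levels for a bounded prior other than a point mass [8, Theorem 2]. It is possible on a set of levels with a positive finite accumulation point only for Gaussians [8, Theorem F.1]. Liang, Wen and Lu [7] study the dependence of the regularizer on the level further. In CE terms, Liu's question concerns a bank with one denoiser. We use a relative entropy identity and a boundary argument from [8].

Our problem turns out to ask when the exponential family with statistics $(z,|z|^2)$ has an affine dual foliation, in the sense of Barndorff-Nielsen and Blæsild [2], with leaves given by the mean of $z$. We know of no earlier classification of these families.

In this paper we show that a second denoiser changes the answer. Theorem 2.3 settles the bounded case for all banks and all CE parameters, and its case $K=1$ is Liu's impossibility theorem. Theorem 2.5 treats arbitrary priors. The exact class contains all Gaussians, all distributions of binary images, and mixtures of sufficiently few low-rank Gaussians in general position with a common spectrum. Section 3 covers approximation and computation, and Section 4 gives examples. The longer proofs are in the appendix.

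## 2. Exact Consensus: Spheres and Beyond

Throughout, $p$ is a probability measure on $\mathbb R^n$, $n\ge1$, whose support $S$ lies in no hyperplane. Any prior other than a point mass reduces to this case, because $D_t$ ignores the component of its input normal to the affine hull of $S$. Let $\Omega$ be the interior of the convex hull of $S$.

### 2.1. The equilibrium and its weights

For $\gamma>0$, define

$$
\Lambda(\theta,\gamma)=\log\int e^{\theta\cdot z-\gamma|z|^2/2}\,p(dz),\qquad 
\Phi(x,\gamma)=\sup_\theta\{\theta\cdot x-\Lambda(\theta,\gamma)\}.
$$

The normalized measure under the integral is the *tilt* with parameters $(\theta,\gamma)$. In particular, $\pi_{t,y}$ is the tilt $(y/t,1/t)$.

We use the following standard facts [1, Chapter 9], [10, Section 26].

- The function $\Lambda$ is real analytic and jointly convex, and $\nabla_\theta\Lambda(\cdot,\gamma)$ is a diffeomorphism of $\mathbb R^n$ onto $\Omega$.
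- Its inverse is $\theta(x,\gamma)=\nabla_x\Phi(x,\gamma)$, and $\Phi$ is real analytic on $\Omega\times(0,\infty)$.
- The function $\Phi(\cdot,\gamma)$ is closed, convex, superlinear and infinite outside $\overline\Omega$. It is *steep*: its derivative along a segment from a point of $\Omega$ to a boundary point tends to $+\infty$.

Let $q_{x,\gamma}$ be the tilt at level $\gamma$ with mean $x$. Write $C(x,\gamma)$ for its covariance and $V=\operatorname{tr}C$. Differentiation gives

$$
D_t^{-1}(x)=t\,\theta(x,1/t),\qquad \nabla_x^2\Phi=C^{-1},\qquad 2\,\partial_\gamma\Phi=|x|^2+V. \tag{2.1}
$$

Following [3, Section 4.3], take the maps $F_i=D_{t_i}$ for $i\le K$, and the data map $F_{K+1}(v)=(v+\lambda y)/(1+\lambda)$ with $\lambda>0$. The CE equations are

$$
F_i(x+u_i)=x\quad(1\le i\le K+1),\qquad \sum_i\mu_iu_i=0,
$$

where the $\mu_i\ge0$ sum to 1 and $\mu_{K+1}>0$. The data equation gives $u_{K+1}=\lambda(x-y)$. With $\alpha_i=\mu_i/(\lambda\mu_{K+1})$, the system becomes

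$$
y=x+\sum_{i=1}^K\alpha_i\big(D_{t_i}^{-1}(x)-x\big),\qquad x\in\Omega. \tag{2.2}
$$

We call the weights $\alpha$

- *exact at $t$* if $x=D_t(y)$ solves (2.2) for every $y$;
- *balanced* if $\sum\alpha_i=1$;
- *variance matched* to $t$ if $\sum\alpha_it_i=t$.

The experiment in [3] has $\lambda=1$ and $\mu_{K+1}=1/2$, so its weights are balanced.

**Proposition 2.1.** *For balanced weights and every $y$, equation (2.2) has exactly one solution, namely*

$$
x^*(y)=\Big(\sum_i\alpha_iD_{t_i}^{-1}\Big)^{-1}(y).
$$

*Proof.* The solutions are the critical points of $\sum\alpha_it_i\Phi(x,1/t_i)-y\cdot x$. This function has a minimizer by superlinearity. The minimizer is in $\Omega$ by steepness, and it is the only critical point by strict convexity. ∎

Thus CE takes the harmonic mean of the denoisers, whereas averaging outputs takes their arithmetic mean. The first constraint on exactness holds for all priors.

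**Theorem 2.2.** *Weights that are exact at $t$ are variance matched to $t$, whether or not they are balanced.*

### 2.2. Bounded priors

Suppose $S$ lies on a sphere with center $c$. Then $\pi_{t,y}$ depends only on $(y-c)/t$, so

$$
D_t^{-1}(x)=c+t\big(D_1^{-1}(x)-c\big). \tag{2.3}
$$

Hence balanced, variance matched weights are exact. For bounded priors there is no other possibility.

**Theorem 2.3.** *Let $S$ be bounded and let $t\notin\{t_1,\dots,t_K\}$. Weights $\alpha_i\ge0$ are exact at $t$ if and only if they are balanced, they are variance matched to $t$, and $S$ lies on a sphere.*

### 2.3. Beyond bounded priors

For $p=\mathcal N(0,\Sigma)$ we have $D_t^{-1}=I+t\Sigma^{-1}$, which is again affine in $t$. One might expect that products of Gaussians with priors on spheres exhaust the examples. They do not, because the Gaussian factor can turn as its mean moves over the sphere.

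**Definition 2.4.** A *tangent Gaussian mixture* is a measure

$$
p=\int\mathcal N\big(w,\Sigma(w)\big)\,\nu(dw),\qquad \Sigma(w)=\sum_{j=1}^d s_jP_j(w),
$$

where $d\ge0$ and $s_1,\dots,s_d$ are distinct positive numbers, such that the following hold for some direct sum $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_d$, not necessarily orthogonal.

- **(T1)** The probability measure $\nu$ is concentrated on a translate $W$ of $E_0$, and $|w-c|$ is $\nu$-a.e. constant for some $c\in\mathbb R^n$.
- **(T2)** Each $P_j$ is an affine map from $W$ to the symmetric matrices. For $\nu$-a.e. $w$, $P_j(w)$ is an orthogonal projection of a fixed rank $r_j$, with range contained in $E_j$.
- **(T3)** For $\nu$-a.e. $w$, the ranges of the $P_j(w)$ are orthogonal to one another and to $w-c$.

The case $d=0$ gives the priors on spheres, and the case $E_0=0$ gives the Gaussians.

**Theorem 2.5.** *The following are equivalent.*

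1. *Some bank $t_1<\dots<t_K$ with $K\ge2$ has balanced exact weights at every $t\in[t_1,t_K]$.*
2. *For every bank and every $t$, all balanced weights that are variance matched to $t$ are exact at $t$.*
3. *For every $x\in\Omega$, the map $t\mapsto D_t^{-1}(x)$ is affine.*
4. *The prior is a tangent Gaussian mixture.*

The main implication is (3) ⇒ (4). Under (3), the posterior covariance at a fixed mean is a rational function of $\gamma$, and (2.1) prevents its poles from moving with $x$. Each pole produces a foliation of $\Omega$ by flat leaves. Liouville's theorem then shows that the leaves are whole affine subspaces and carry Gaussians.

**Corollary 2.6.** *Among priors with a density, only Gaussians satisfy these conditions. For $n=1$, only Gaussians and two-point laws do.*

*Proof.* If $E_0\ne0$, projection onto $W$ along $E_1\oplus\dots\oplus E_d$ sends $p$ to $\nu$, which lives on a sphere in $W$. So $p$ is singular, and for $n=1$ it is a two-point law. ∎

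## 3. Approximation and Computation

In this section the weights are balanced and positive. Fix $y$ and consider the strictly convex function

$$
U(\mathbf v)=\sum_i\alpha_it_i\,\Lambda(v_i/t_i,1/t_i)\quad\text{on}\quad \mathcal A=\Big\{\mathbf v:\sum_i\alpha_iv_i=y\Big\}.
$$

Since $\nabla_{v_i}U=\alpha_iD_{t_i}(v_i)$, its minimizer on $\mathcal A$ consists of the equilibrium inputs $v_i^*=D_{t_i}^{-1}(x^*)$.

### 3.1. Priors near a sphere

**Theorem 3.1.** *Suppose that on $S$ the function $|z-c|^2$ takes values in an interval of length $\Delta$. If the weights are variance matched to $t$, then for every $y$,*

$$
|x^*(y)-D_t(y)|\le\frac{\Delta^2}{32\,t}\Big(\sum_i\frac{\alpha_i}{t_i}-\frac1t\Big)\operatorname{diam}S.
$$

For the bank $t(1\pm\delta)$, the factor in front of $\operatorname{diam}S$ is $\delta^2\Delta^2/(32t^2(1-\delta^2))$. It is quadratic in both the mismatch and the thickness of the shell, and does not involve $n$. The bound is informative when $\delta\Delta\lesssim t$.

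*Proof.* Put $\gamma=1/t$, $\gamma_i=1/t_i$ and $\omega_i=\alpha_it_i/t$, so that $\sum\omega_i=1$. For $\mathbf v\in\mathcal A$, let $\pi=\pi_{t,y}$ and $\pi_i=\pi_{t_i,v_i}$. The parameters of $\pi$ are the $\omega$-average of those of the $\pi_i$. Therefore

$$
\prod_i\Big(\frac{d\pi_i}{d\pi}\Big)^{\omega_i}=e^{-J(\mathbf v)},\qquad J(\mathbf v)=\frac{U(\mathbf v)}t-\Lambda(\gamma y,\gamma)=\sum_i\omega_i\,\mathrm{KL}(\pi\|\pi_i).
$$

At the point $v_i=c+(t_i/t)(y-c)$ of $\mathcal A$, we have $\pi_i\propto e^{-(\gamma_i-\gamma)|z-c|^2/2}\,\pi$. Hoeffding's lemma bounds $\mathrm{KL}(\pi\|\pi_i)$ there by $(\gamma_i-\gamma)^2\Delta^2/32$. Since $\mathbf v^*$ minimizes $J$,

$$
J^*:=J(\mathbf v^*)\le\frac{\Delta^2}{32}\sum_i\omega_i(\gamma_i-\gamma)^2=\frac{\Delta^2}{32\,t}\Big(\sum_i\frac{\alpha_i}{t_i}-\frac1t\Big).
$$

At $\mathbf v^*$, the arithmetic–geometric mean inequality gives $\sum\omega_i\pi_i\ge e^{-J^*}\pi$. Hence $\sum\omega_i\pi_i=e^{-J^*}\pi+(1-e^{-J^*})\pi'$ for a probability measure $\pi'$ on $S$. Every $\pi_i$ has mean $x^*$, so taking means gives $|x^*-D_t(y)|\le J^*\operatorname{diam}S$. ∎

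### 3.2. Mann iteration

The inverses in Proposition 2.1 need not be computed. The method in [3] is the iteration $\mathbf v\leftarrow(1-\rho)\mathbf v+\rho(2\mathbf G-\mathbf I)(2\mathbf F-\mathbf I)\mathbf v$, where $\mathbf F$ applies the $F_i$ componentwise and $\mathbf G$ replaces each component by the $\mu$-average.

Take $\lambda=1$ and $\mu_{K+1}=1/2$, and start from $v_i=y$. Since $2F_{K+1}-I$ is the constant map $y$, the first $K$ components stay in $\mathcal A$ and evolve by

$$
v_i\leftarrow v_i-2\rho\big(D_{t_i}(v_i)-\bar x\big),\qquad \bar x=\sum_j\alpha_jD_{t_j}(v_j).
$$

This is gradient descent with step $2\rho$ for $U$ on $\mathcal A$, in the inner product $\sum\alpha_i\,v_i\cdot v_i'$. So if the denoisers are $M$-Lipschitz and $0<\rho<1/M$, then $\bar x\to x^*$, even when the denoisers are expansive. The initial value of $\bar x$ is the output average used as a baseline in [3].

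## 4. Examples

### 4.1. Two skew lines

Let $G$ be standard normal, and let the image be $(G,0,1)$ or $(0,G,-1)$ with equal probability. A posterior with mean $x$ gives the two lines probabilities $(1\pm x_3)/2$. Its conditional means along them are $b_1=2x_1/(1+x_3)$ and $b_2=2x_2/(1-x_3)$. Solving for the observation gives

$$
D_t^{-1}(x)=\Big((1+t)b_1,\ \ (1+t)b_2,\ \ t\operatorname{artanh}x_3-\tfrac{1+t}4(b_1^2-b_2^2)\Big).
$$

This is affine in $t$, although the prior is not a product of a Gaussian and a prior on a sphere.

### 4.2. Image models

Every distribution on $\{0,1\}^n$ lives on a sphere, whatever the dependence among its pixels.

Next, take any mixture of $N$ Gaussians $\mathcal N(w_k,\Sigma_k)$ of rank $r$ with a common spectrum. Suppose their supports together span an affine space of dimension $N(r+1)-1$, as they do generically when $N(r+1)\le n+1$. Within that space this is a tangent Gaussian mixture:

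- Let $W$ be the affine hull of the $w_k$, and let $E_j$ be the sum of the $s_j$-eigenspaces of the $\Sigma_k$.
- The projections extend affinely to $W$, because the $w_k$ are affinely independent.
- The conditions $\Sigma_k(w_k-c)=0$ and $|w_k-c|=|w_1-c|$ prescribe $Nr+N-1$ independent linear functionals of $c$, so they can be solved.

The case $r=0$ covers the empirical distribution of any affinely independent set of training images.

There are also continuous mixtures. One is the law of the pair $(P,PG)$, where $P$ is any random orthogonal projection of fixed rank and $G$ is an independent standard normal vector.

Combining outputs cannot give this exactness, even with weights that depend on $y$. Let $p$ be a centered Gaussian with $K+1$ distinct covariance eigenvalues, and let $t$ be outside the bank. The nonzero rational function $s\mapsto(s+t)^{-1}-\sum\beta_i(s+t_i)^{-1}$ has at most $K$ zeros. Hence for almost every $y$, $D_t(y)$ is outside the linear span of the $D_{t_i}(y)$.

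### 4.3. Finitely many levels do not suffice

Fix a bank and $k$ target levels, each with balanced, variance matched weights. In Section 4.1, replace the two lines by centered Gaussians on two copies of $\mathbb R^{k+1}$, with increasing lists of variances $s$ and $s'$. The same calculation shows that $D_t^{-1}(x)$ is affine in $t$ except for a term $\psi_s(t)-\psi_{s'}(t)$ in the last coordinate, where

$$
\psi_s(t)=\frac t4\sum_j\log(1+s_j/t).
$$

Exactness at the targets therefore says that the $k$ numbers $\psi_s(t)-\sum\alpha_i\psi_s(t_i)$ agree for $s$ and $s'$. A continuous map from an open subset of $\mathbb R^{k+1}$ to $\mathbb R^k$ is not injective, so this happens for some $s\ne s'$.

However, $\psi_s''$ has its double poles exactly at the points $-s_j$, so $\psi_s-\psi_{s'}$ is not affine. This prior is exact at all $k$ targets but fails the conditions of Theorem 2.5.

### 4.4. The experiment with five networks

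The weights in [3] are $\alpha_i\propto e^{-(\sigma-\sigma_i)^2/50}$, with $\sigma_i=10,15,25,35,50$ in units of $1/255$. The table compares the level to which these weights are variance matched with the results in [3, Table 1].

| True $\sigma$ | $(\sum\alpha_i\sigma_i^2)^{1/2}$ | Matched network minus CE, mean PSNR |
|---|---|---|
| 20 | 19.98 | 0.07 dB |
| 30 | 30.31 | −0.03 dB |
| 40 | 38.02 | 0.34 dB |

The weights nearly satisfy Theorem 2.2 in the two cases where CE does best. For $\sigma=40$, the theorem suggests weights $12/17$ and $5/17$ on the networks at 35 and 50. This comparison is only suggestive. The networks are not exact posterior means, the bank is coarser near 40, and we have run no new experiments.

## 5. Conclusion

Balanced consensus takes a harmonic mean of denoisers. It recovers the Bayes denoiser throughout the range of a finite bank exactly for tangent Gaussian mixtures, and only with variance matched weights. For bounded priors, a single new level already forces both the sphere and the balance.

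Unbalanced weights for unbounded priors are not classified here. It would also be useful to extend Theorem 3.1 to priors near a general tangent Gaussian mixture.

## Appendix A. Proofs

Put $R(x,\gamma)=\Phi(x,\gamma)-\gamma|x|^2/2$ and $\varphi_t(x)=tR(x,1/t)$. By (2.1), $\nabla\varphi_t=D_t^{-1}-I$. So the weights are exact at $t$ if and only if

$$
\varphi_t-\sum_i\alpha_i\varphi_{t_i}\ \text{ is constant on }\Omega. \tag{A.1}
$$

As a partial infimum of a jointly convex function, $-\Phi(x,\cdot)$ is convex. Hence $V=2\partial_\gamma R$ is nonincreasing in $\gamma$, and

$$
0\le R(x,\gamma)-R(x,\gamma_0)\le\tfrac12(\gamma-\gamma_0)V(x,\gamma_0)\qquad(\gamma\ge\gamma_0). \tag{A.2}
$$

Substituting the densities gives, as in [8],

$$
\begin{aligned}
\mathrm{KL}(q_{x,\gamma}\|p)&=R(x,\gamma)-\tfrac\gamma2V(x,\gamma),\\
\mathrm{KL}(q_{x,\gamma}\|q_{x,\gamma'})&=R(x,\gamma)-R(x,\gamma')+\tfrac{\gamma'-\gamma}2V(x,\gamma).
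\end{aligned} \tag{A.3}
$$

The first lemma recovers $t$ from $\varphi_t$ by a linear operation.

**Lemma A.1.** *For each $T>0$ there are points $x_k,x_k'\in\Omega$ and numbers $N_k>0$ such that*

$$
\ell(\varphi_t):=\lim_k\frac{\varphi_t(x_k)-\varphi_t(x_k')}{N_k}=t\qquad(0<t\le T).
$$

*Proof.* Evaluate $\Lambda$, $\Phi$, $R$ and $V$ at $\gamma_0=1/T$. By (A.2), it suffices to find points with $N_k=R(x_k)-R(x_k')>0$ and $V(x_k)+V(x_k')=o(N_k)$.

*Bounded $S$.* Let $e\in S$ have maximal norm, fix $x_0\in\Omega$, and put $x(s)=e+s(x_0-e)$. As $s\downarrow0$,

$$
V(x(s))\le|e|^2-|x(s)|^2=O(s).
$$

Since $e\in\partial\Omega$, steepness gives $[R(x(s))-R(x(2s))]/s\to+\infty$. Use the pairs $x(s),x(2s)$.

*Unbounded $S$.* Choose $u$ with $u\cdot z$ unbounded above on $S$, so that $\Lambda(su)/s\to\infty$ as $s\to\infty$. Since $\Lambda(\theta)\le T|\theta|^2/2$, the function $\Lambda(\theta)-T|\theta-su|^2$ has a maximizer $\theta_s$. The first and second order conditions give

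$$
x_s:=\nabla\Lambda(\theta_s)=2T(\theta_s-su),\qquad V(x_s)\le2nT.
$$

By maximality and convexity,

$$
\Lambda(su)\le\Lambda(\theta_s)\le\Lambda(0)+\theta_s\cdot x_s=\Lambda(0)+s\,u\cdot x_s+|x_s|^2/2T.
$$

Hence $|x_s|\to\infty$. The ball $B_s$ of radius $2\sqrt{nT}$ about $x_s$ has $q_{x_s,\gamma_0}$-mass at least $1/2$, while $p(B_s)\to0$. So by (A.3),

$$
R(x_s)\ge\mathrm{KL}(q_{x_s,\gamma_0}\|p)\ge\tfrac12\log\frac1{p(B_s)}-\log2\to\infty.
$$

Pair $x_s$ with any fixed point of $\Omega$. ∎

**Proof of Theorem 2.2.** Take $T\ge\max(t,t_K)$ and apply $\ell$, which is linear and vanishes on constants, to (A.1). ∎

**Proof of Theorem 2.3.** Sufficiency follows from (2.3). For necessity, put $\gamma=1/t$, $\gamma_i=1/t_i$, $\omega_i=\alpha_it_i/t$ and $\kappa=\sum\alpha_i$. Theorem 2.2 gives $\sum\omega_i=1$, and then $\sum\omega_i(\gamma_i-\gamma)=(\kappa-1)\gamma$.

By (A.1), $R(x,\gamma)-\sum\omega_iR(x,\gamma_i)$ is constant. As in [8], let $x$ approach a point of $S$ of maximal norm. Then $V\to0$ at every level, so the constant is zero by (A.2). Now (A.3) gives

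$$
\tfrac12(\kappa-1)\gamma\,V(x,\gamma)=\sum_i\omega_i\,\mathrm{KL}(q_{x,\gamma}\|q_{x,\gamma_i})\qquad(x\in\Omega). \tag{A.4}
$$

We show that the right side is $o(V)$ along a suitable curve. Fix $c$, and let $Q(z)=|z-c|^2/2$ and $q=q_{x,\gamma}$. By the definition of $\Phi$, the measure $q_{x,\gamma_i}$ minimizes $\mathrm{KL}(q\|\cdot)$ among tilts at level $\gamma_i$. Comparing with the tilt proportional to $e^{-(\gamma_i-\gamma)Q}q$ gives

$$
\mathrm{KL}(q\|q_{x,\gamma_i})\le\log\mathbb E_q\,e^{-(\gamma_i-\gamma)(Q-\mathbb E_qQ)}\le c_0\operatorname{Var}_qQ.
$$

The constant $c_0$ does not depend on $x$, because $Q$ is bounded on $S$.

Almost every linear functional has a unique maximizer on a given compact set. Choose $u$ with a unique maximizer $e$ on $S$. If $e$ is isolated in $S$, perturb $u$ so that it also has a unique maximizer $e'$ on $S\setminus\{e\}$. Otherwise put $e'=e$. Set $c=(e+e')/2$, let $q$ be the tilt $(su,\gamma)$, and let $Z,Z'$ be independent with law $q$. Since $Q(Z)-Q(Z')=(Z-Z')\cdot\big(\frac{Z+Z'}2-c\big)$,

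$$
\frac{\operatorname{Var}_qQ}{V}\le\frac{\mathbb E\big[\,|Z-Z'|^2\,|\frac{Z+Z'}2-c|^2\,\big]}{\mathbb E|Z-Z'|^2}.
$$

The support of the measure $|z-z'|^2p(dz)p(dz')$ is the closure of the off-diagonal part of $S\times S$. On that set, $u\cdot(z+z')$ is maximal only at $(e,e')$ and $(e',e)$. The law of $(Z,Z')$ reweighted by $|Z-Z'|^2$ concentrates at these pairs as $s\to\infty$, so the ratio tends to zero.

It follows from (A.4) that $\kappa=1$, and then that $q_{x,\gamma}=q_{x,\gamma_i}$ for any $i$ with $\omega_i>0$. As $\gamma_i\ne\gamma$, the function $|z|^2$ agrees on $S$ with an affine function. So $S$ lies on a sphere. ∎

For a symmetric matrix $M$ that is positive definite on a subspace $E$, let $M_E^{-1}$ be the inverse of its compression to $E$, extended by zero on $E^\perp$. Equivalently, $M_E^{-1}=\sum vv^T$, where $v$ runs over any $M$-orthonormal basis of $E$.

**Lemma A.2.** *Fix $\gamma$, a point $x\in\Omega$ and a subspace $E$. If $\operatorname{tr}\big[(\nabla^2\Phi)_E^{-1}\big]$ is constant on $(x+E)\cap\Omega$, then $x+E\subset\Omega$ and $\Phi(\cdot,\gamma)$ is quadratic on $x+E$.*

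*Proof.* Let $f(v)=\Phi(x+v,\gamma)$ for $v\in E$. By superlinearity, steepness and positivity of the Hessian, $\nabla f$ maps $\{v\in E:x+v\in\Omega\}$ diffeomorphically onto $E$. So the conjugate $f^*$ is smooth and convex on all of $E$, and by hypothesis its Laplacian is constant.

Each second directional derivative of $f^*$ is then harmonic and nonnegative, hence constant by Liouville's theorem. Thus $f^*$ is a positive definite quadratic and $\nabla f^*(E)=E$. Both claims follow. ∎

**Proof of Theorem 2.5.** The implications (3) ⇒ (2) ⇒ (1) are immediate from (2.2).

**(1) ⇒ (3).** Let $\Gamma(t)$ be the class of $\varphi_t$ modulo constants. By (A.1), for $t\in[t_1,t_K]$ it lies in the polytope $\Pi=\operatorname{conv}\{\Gamma(t_1),\dots,\Gamma(t_K)\}$. Differences of point evaluations give linear coordinates on the span of $\Pi$, so $\Gamma$ is a smooth curve. Lemma A.1 gives a linear functional on this span with $\ell(\Gamma(t))=t$. In particular $\Gamma'\ne0$.

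If $\Gamma(t_i)$ were a vertex of $\Pi$ for some $1<i<K$, both vectors $\pm\Gamma'(t_i)$ would lie in the tangent cone there. But the tangent cone at a vertex contains no line. So $\Pi$ is the segment from $\Gamma(t_1)$ to $\Gamma(t_K)$, and applying $\ell$ shows that $\Gamma$ is affine. Hence $D_t^{-1}(x)$ is affine for $t\in[t_1,t_K]$, and by analyticity for all $t>0$.

**(4) ⇒ (3).** Translate so that $c=0$. Put $a_j=1/s_j$ and $L=E_1\oplus\dots\oplus E_d$. By (T1)–(T3), the tilt $(\theta,\gamma)$ is a Gaussian mixture whose mixing measure and component means are

$$
\propto\exp\Big(\theta\cdot w+\sum_j\frac{|P_j(w)\theta|^2}{2(\gamma+a_j)}\Big)\nu(dw)\qquad\text{and}\qquad w+\sum_j\frac{P_j(w)\theta}{\gamma+a_j}. \tag{A.5}
$$

Fix $(\theta,\gamma)$, and let $x$ be the mean of this tilt. Since the sum of the $E_j$ is direct, there is $v$ with $v-\theta/(\gamma+a_j)\perp E_j$ for every $j\ge1$. By (T2), the function

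$$
w\mapsto v\cdot w+\tfrac12\sum_j|P_j(w)v|^2
$$

agrees $\nu$-a.e. with an affine function on $W$. Adding a vector of $L^\perp$ to $v$ preserves the orthogonality conditions and each $P_j(w)v$, and it changes the linear part of this function on $E_0$ arbitrarily. So we may assume that the function is $\nu$-a.e. constant.

For $\gamma'>0$ put $\theta'=\theta+(\gamma'-\gamma)v$. Then $P_j(w)\theta'=(\gamma'+a_j)P_j(w)v$. Passing to $(\theta',\gamma')$ in (A.5) therefore leaves the component means unchanged and alters the exponent by a constant. The mean is still $x$, so $\theta(x,\gamma')=\theta'$ is affine in $\gamma'$. By (2.1), this is (3).

**(3) ⇒ (4).** Since $\nabla_x\Phi$ is affine in $\gamma$, we can write

$$
\Phi(x,\gamma)=\gamma h(x)+g(x)+\beta(\gamma),
$$

where $h$ and $g$ are linear combinations of $\Phi(\cdot,1)$ and $\Phi(\cdot,2)$. With $A=\nabla^2h$ and $B=\nabla^2g$, equation (2.1) gives

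$$
\operatorname{tr}\big[(\gamma A(x)+B(x))^{-1}\big]=2h(x)-|x|^2+2\beta'(\gamma). \tag{A.6}
$$

*Step 1: the poles do not move.* The matrix $\gamma A+B$ is positive definite for all $\gamma>0$. So $A$ and $B$ are positive semidefinite, and some basis diagonalizes both forms. Thus $\mathbb R^n$ is the direct sum of $E_\infty(x)=\ker A$ and finitely many nonzero spaces $E_j(x)=\ker(B-a_jA)$, with distinct $a_j\ge0$. The summands are orthogonal for both forms, and

$$
(\gamma A+B)^{-1}=B^{-1}_{E_\infty(x)}+\sum_{j=1}^d\frac{P_j(x)}{\gamma+a_j},\qquad P_j(x):=A^{-1}_{E_j(x)}.
$$

Each $r_j=\operatorname{tr}P_j(x)$ is positive. By (A.6), the numbers $-a_j$ and $r_j$ are the poles and residues of the rational function $2\beta'$. Hence $d$, $a_j$ and $r_j$ do not depend on $x$. The dimensions of the summands are upper semicontinuous and add up to $n$, so they too are constant.

*Step 2: the $E_j(x)$ span the directions of the lines in $\Omega$.* We use a classical fact (cf. [6]): if $f$ is analytic on $\Omega$ and $\nabla^2f$ has constant rank, then $\nabla f$ is constant on $(x+\ker\nabla^2f(x))\cap\Omega$.

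To see this, apply the constant rank theorem near $x$. The image of $\nabla f$ is a manifold, and so is the level set through $x$. At each point of that level set, its tangent space is the kernel of the Hessian. By symmetry, this kernel is the normal space to the image at $\nabla f(x)$, which does not vary along the level set. So the level set is locally affine, and analyticity extends the conclusion to the whole convex slice.

Apply this to $f=g-a_jh$ and $E=E_j(x)$. At every $x'\in(x+E)\cap\Omega$ we get $E\subset E_j(x')$, with equality by dimension. On this slice, therefore,

$$
\operatorname{tr}\big[(\nabla^2\Phi)_E^{-1}\big]=\frac{r_j}{\gamma+a_j}.
$$

Lemma A.2 gives $x+E\subset\Omega$. An open convex set that contains a line is invariant under translation along it. So $E_j(x)$ is contained in $L=\{v:\Omega+\mathbb Rv=\Omega\}$.

Applied to $f=h$, the same fact shows that $h$ is affine on $(x+E_\infty(x))\cap\Omega$. By (A.6), $h(x)\ge|x|^2/2-\beta'(1)$, so $h$ is not affine on any full line. Hence $E_\infty(x)\cap L=0$, and

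$$
L=E_1(x)\oplus\dots\oplus E_d(x)\qquad\text{for every }x\in\Omega.
$$

*Step 3: the conditional laws along $L$ are Gaussian.* Write $x=z+\eta$ with $z\in L^\perp$ and $\eta\in L$, so that $\Omega=\Omega'+L$ with $\Omega'$ open in $L^\perp$. By Step 2,

$$
\Sigma_\gamma:=(\nabla^2\Phi)_L^{-1}=\sum_j\frac{P_j}{\gamma+a_j},
$$

and this matrix has constant trace. By Lemma A.2, $\Phi$ is quadratic on each slice $z+L$. So $\Sigma_\gamma$, and hence each $P_j$, depends only on $z$. For $\xi\in L$ we may write

$$
\Psi(\xi,z):=\sup_{\eta\in L}\{\xi\cdot\eta-\Phi(z+\eta,\gamma)\}=\tfrac12\xi^T\Sigma_\gamma(z)\xi+\xi\cdot m_\gamma(z)+\Psi(0,z),
$$

with $m_\gamma(z)\in L$.

Convexity of $\Phi$ makes $\Psi(\xi,\cdot)$ concave. Replacing $\xi$ by $s\xi$ and letting $s\to\infty$ shows that $\xi^T\Sigma_\gamma(z)\xi$ is concave in $z$. These concave functions have a constant sum over any orthonormal basis of $L$, so each is affine. Thus $\Sigma_\gamma$ and the $P_j$ are affine in $z$. It follows that $s\,\xi\cdot m_\gamma+\Psi(0,\cdot)$ is concave for all real $s$, so $m_\gamma$ is affine as well. Extend these maps affinely to $L^\perp$.

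An affine map from an open convex set into the positive semidefinite matrices has constant kernel. So $E_j(x)=E_j$ is independent of $x$, and the range of $P_j(z)$ lies in $E_j$ for every $z\in L^\perp$.

For fixed $\xi$, write $\tfrac12\xi^T\Sigma_\gamma(z)\xi+\xi\cdot m_\gamma(z)=b_0+b\cdot z$ with $b\in L^\perp$. For $\zeta\in L^\perp$, duality gives

$$
\Lambda(\zeta+\xi,\gamma)=\sup_{z\in\Omega'}\{\zeta\cdot z+\Psi(\xi,z)\}=b_0+\Lambda(\zeta+b,\gamma).
$$

Under the tilt $(0,\gamma)$, this says

$$
\mathbb E\,e^{\zeta\cdot z+\xi\cdot\eta}=\mathbb E\,e^{\zeta\cdot z+\xi\cdot m_\gamma(z)+\xi^T\Sigma_\gamma(z)\xi/2}.
$$

Here $z\in\overline{\Omega'}$ almost surely, so $\Sigma_\gamma(z)$ is positive semidefinite. By uniqueness of Laplace transforms, the law of $\eta$ given $z$ under this tilt is $\mathcal N(m_\gamma(z),\Sigma_\gamma(z))$.

The conditional law under $p$ is a probability measure proportional to $e^{\gamma|\eta|^2/2}$ times this Gaussian. It is therefore a Gaussian $\mathcal N(m(z),\Sigma(z))$. For almost every $z$ and all rational $\gamma>0$,

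$$
\Sigma(z)\big(I+\gamma\Sigma(z)\big)^{-1}=\sum_j\frac{P_j(z)}{\gamma+a_j},\qquad \big(I+\gamma\Sigma(z)\big)^{-1}m(z)=m_\gamma(z).
$$

Compare partial fractions in the first identity, using $\operatorname{tr}P_j(z)=r_j>0$. We find that $a_j>0$ and that the nonzero eigenvalues of $\Sigma(z)$ are exactly $s_j=1/a_j$. The $P_j(z)$ are the corresponding spectral projections, so they are mutually orthogonal and have ranks $r_j$.

The second identity gives $m_\gamma(z)\to m(z)$ as $\gamma\downarrow0$ through rationals, on a set of full measure. That set affinely spans $L^\perp$, so $m$ may be taken affine.

Let $W=\{z+m(z):z\in L^\perp\}$, whose direction space $E_0$ is a complement of $L$. Let $\nu$ be the law of $w=z+m(z)$, and regard the $P_j$ as affine functions of $w$. We now have all of Definition 2.4 except the conditions involving $c$.

*Step 4: the sphere.* Since all $a_j>0$, the function $g$ is a positive definite quadratic on each slice $z+L$. Let $x_0$ minimize it on one slice, and put $\tau=\nabla g(x_0)\in L^\perp$ and $c=\nabla h(x_0)$. Then $\theta(x_0,\gamma)=\gamma c+\tau$, so

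$$
\log\int e^{\tau\cdot x-\gamma|x-c|^2/2}\,p(dx)=(\gamma c+\tau)\cdot x_0-\Phi(x_0,\gamma)-\tfrac\gamma2|c|^2.
$$

By Step 1, $2\beta'(\gamma)$ is a constant plus $\sum r_j/(\gamma+a_j)$. Hence the right side equals $-\frac12\sum r_j\log(1+\gamma s_j)$ plus an affine function of $\gamma$.

On the left, $\tau\cdot x=\tau\cdot w$ on the component with mean $w$. Integrating each Gaussian component gives

$$
-\tfrac12\sum_jr_j\log(1+\gamma s_j)+\log\int e^{\tau\cdot w-f_w(\gamma)}\,\nu(dw),
$$

where $f_w(\gamma)=\frac\gamma2(w-c)^T(I+\gamma\Sigma(w))^{-1}(w-c)$. The last logarithm is therefore affine in $\gamma$.

We differentiate it twice. This is allowed because $f_w(\gamma)$ is at least a positive multiple of $|w-c|^2$, locally uniformly in $\gamma$. Under the probability measure proportional to the integrand, we obtain

$$
0=\operatorname{Var}\big(f_w'(\gamma)\big)+\mathbb E\sum_j\frac{s_j\,|P_j(w)(w-c)|^2}{(1+\gamma s_j)^3}.
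$$

Both terms are nonnegative, so both vanish. The second gives $P_j(w)(w-c)=0$ almost everywhere, which completes (T3). Then $f_w'=|w-c|^2/2$, and the first shows that $|w-c|$ is almost everywhere constant, which completes (T1). ∎
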